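# Slow Convergence and Inconsistency of Posteriors in Symmetric Tensor-on-Vector Regression with Bounded Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guha and Guhaniyogi (2021) regress a symmetric tensor with zero diagonal on scalar predictors through a coefficient tensor of rank $R$. With $p\approx n^\theta$ nodes, $\theta<1$, and polylogarithmic rank, they obtain the Hellinger rate $n^{-(1-\theta)/2}$ up to logarithms, provided the true latent vectors have summable norms. This article studies what remains when only the cells of the true coefficient are bounded, the fitted rank still being $R$. A discrete prior retains the rate, but the usual priors need not. Under a Gaussian slab, the exact worst-case rate for networks is $(R^2p/n)^{1/3}$, and for order at least three the posterior can be inconsistent at a large fixed rank. An inverse-Wishart slab restores the rate up to a factor $n^{o(1)}$ when $R=o(\sqrt{\log n})$. For order at least four, we construct bounded sparse coefficients with $R$ of order $\log n$ at which the posterior is inconsistent under every prior meeting mild conditions of anti-concentration and mass, however heavy its tails.

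**Key Words:** Heywood case, Low rank decomposition, Posterior convergence, Posterior inconsistency, Spike and slab prior, Symmetric tensor.

## 1 Introduction

Bayesian tensor regressions usually place a prior on the latent vectors of a CP/PARAFAC decomposition, although the data depend on these vectors only through the coefficient tensor. Convergence theory for such models commonly assumes that the true latent vectors are of moderate size. For a symmetric tensor response, Theorem 1.1 and Corollary 1.2 in the supplement of Guha and Guhaniyogi (2021) give a near optimal rate under their condition (v), which bounds the sum of the norms of the node specific latent vectors. These vectors are not identified. We ask how far the result extends when (v) is replaced by a bound on the regression coefficients themselves.

As an example, consider a predictor that strengthens every connection of one brain region and affects no other. Its coefficient is a star graph. Since the diagonal is not modeled, the star is a limit of rank one coefficients, but the latent value at its center must diverge. This is the Heywood (1931) case of factor analysis. We show that stars, and their analogues with $R$ centers, are least favorable for the Gaussian slab and slow it to a cube root rate.

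The closest positive results share this dependence on the latent vectors. Guhaniyogi *et al.* (2017) and Guhaniyogi (2017) restrict the true factors, and the risk bounds of Suzuki (2014) contain their norms. Castillo and van der Vaart (2012) show that Gaussian slabs overshrink large signals, whereas our signals are bounded in every cell. Diverging summands in a convergent sequence of low-rank tensors are well known (de Silva and Lim, 2008), and Lehmkuhl and Lickteig (1989) give an exponential upper bound on the associated order of approximation. These results do not give lower bounds for a posterior at a bounded coefficient.

Our main contribution is an example of order four which heavier tails cannot repair. Every rank-$R$ tensor within a *fixed* distance of it has summands that cancel to a relative precision doubly exponentially small in $R$. A prior whose component scales have some spread gives such a cancellation too little mass, and the posterior is inconsistent once $R$ reaches a multiple of $\log n$. Corollary 1.2 allows such ranks.

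The construction uses repeated squaring, a device familiar from Goodman *et al.* (1990) and Kang and Müller (2012). The work here lies in keeping all cells bounded and making the squaring survive a perturbation of every cell. We identify summands through quadrics that vanish on rank one tensors, as in De Lathauwer (2006), and we pass from prior mass to posterior lower bounds as in Castillo (2008).

Section 2 sets out the model and priors. Section 3 states the results, Section 4 proves them, and Section 5 lists what remains open.

## 2 Model and Framework

### 2.1 Notations

A symmetric tensor of order $D\ge2$ with zero diagonal on $p$ nodes is identified with the vector $(B_F)$ indexed by the $D$-subsets $F$ of the nodes, called *cells*. The Euclidean (Frobenius) and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. We write $w^F=\prod_{k\in F}w_k$, and $F+c$ and $F-c$ for adding and removing a node.

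Throughout, $D$ is fixed, $p=\lfloor n^\theta\rfloor$ with $0<\theta<1$, and $1\le R=O((\log n)^{k_1})$ for some fixed $k_1$. Positive constants $c,C$ may change between occurrences and do not depend on $n$ or the true coefficient. We take $n$ large.

### 2.2 Model and prior specification

We use the theoretical setting of Guha and Guhaniyogi (2021). The pairs $(Y_i,x_i)$, $i\le n$, are i.i.d., and $x_i$ has a fixed law with $|x_i|<1$ and $Ex_i^2>0$. Given $x_i$, the cells $y_{i,F}$ are independent with linear predictor $x_iB_F$. They are either normal with unit variance, or binary with logit or probit link. The coefficient is

$$B_F=\sum_{r=1}^R\lambda_r\prod_{k\in F}u_k^{(r)},\qquad \lambda_r\in\{0,1\}.\tag{1}$$

Let $U$ be the $p\times R$ matrix with columns $u^{(r)}$, and let $B(U)$ denote (1) with all $\lambda_r=1$. Write $\mathcal M$ for the cone of tensors (1) and

$$\mathcal B=\{B\in\mathcal M:\|B\|_\infty\le1\}.$$

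Given $\xi\sim U(0,1)$ and $M$, the rows of $U$ are independently $N(0,M)$ with probability $\xi$ and zero otherwise. We consider two versions of this prior.

- $\Pi_G$ has $M=I$ and all $\lambda_r=1$. This is the prior in their Theorem 1.1.
- $\Pi_W$ has $M\sim IW(I,\nu)$ and independent $\lambda_r\sim Ber(1/(1+r^\zeta))$, with $\zeta>1$ fixed. This is their hierarchical prior. We keep $\nu-R\ge0$ fixed so that it is proper.

## 3 Convergence Rate for Predictive Densities

### 3.1 Framework and Main Results

Let $\mathcal D_H(B,B^*)$ be the Hellinger distance between the laws of $(Y_1,x_1)$ under $B$ and $B^*$. The posterior *converges at rate $\epsilon_n$ over $\mathcal B$* if, for some $C$,

$$\sup_{B^*\in\mathcal B}E_{B^*}\Pi\{\mathcal D_H(B,B^*)>C\epsilon_n\mid\text{data}\}\to0.$$

It *avoids* a sequence $B^*=B_n^*$ *at distance $\epsilon_n$* if

$$E_{B^*}\Pi\{\mathcal D_H(B,B^*)\le\epsilon_n\mid\text{data}\}\to0.$$

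Avoidance at a constant distance implies inconsistency along that sequence.

**Theorem 3.1** *Let the prior be $\Pi_G$.*

*(a) Let $D=2$ and $\epsilon_n=(R^2p/n)^{1/3}$. The posterior converges at rate $\epsilon_n$ over $\mathcal B$, and it avoids some sequence $B^*\in\mathcal B$ at distance $c\epsilon_n$.*

*(b) Let $D\ge3$ and let $R\ge3D/\theta$ be fixed. The posterior avoids some sequence $B^*\in\mathcal B$ at a constant distance.*

The next result shows that these losses are caused by the prior.

**Theorem 3.2** *(a) Under the uniform prior on a minimal $n^{-1/2}$-net of $\mathcal B$, the posterior converges at rate $(Rp\log n/n)^{1/2}$ over $\mathcal B$.*

*(b) Under $\Pi_W$ the same rate holds for $D=2$. For $D\ge3$ the rate $(e^{CR^2}p\log n/n)^{1/2}$ holds whenever it tends to zero.*

Our main result concerns any prior on the parameters of (1) with the following two properties.

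**(A)** For each $r$ one can write $u^{(r)}=\tau_rv^{(r)}$ with $\tau_r>0$, so that the conditional density of $\log\tau_r$, given $v^{(r)}$, the other columns and all $\lambda_s$, is at most $e^n$.

**(B)** $\Pi(\|B\|\le n)\ge e^{-n}$.

**Theorem 3.3** *Let $D\ge4$, $R\equiv4\pmod 6$ and $R\ge24\log_2n+16$. There is a sequence $B^*\in\mathcal B$, supported on at most $R^C$ nodes, which the posterior avoids at a constant distance under every prior satisfying (A) and (B). After rescaling so that $\sum_F|B^*_F|=1$, the same holds at distance $R^{-C}$.*

Condition (A) places no restriction on tails. It holds whenever the columns are independent centered Gaussian vectors, possibly singular, given the hyperparameters and the $\lambda_s$. Indeed, write $u^{(r)}=\Sigma_r^{1/2}g_r$ with $g_r$ standard normal and take $\tau_r=\|g_r\|$, whose logarithm has density at most $C\sqrt p$. This covers $\Pi_G$ and arbitrary global-local scale mixtures.

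Condition (A) also holds for $\Pi_W$, with $\tau_r=((M^{-1})_{rr})^{-1/2}$. The diagonal entries of $M^{-1}$ are $\chi^2_\nu$, and they are independent of each other and of its correlation matrix. Both priors satisfy (B), since they give $B=0$ mass at least $1/(p+1)$. Theorems 3.2 and 3.3 therefore yield the following.

**Corollary 3.4** *Let $D\ge4$, let the prior be $\Pi_W$, and let $R\asymp(\log n)^{k_1}$ with $R\equiv4\pmod6$. If $k_1<1/2$, the posterior converges over $\mathcal B$ at rate $n^{-(1-\theta)/2+o(1)}$. If $k_1>1$, it is inconsistent along some sequence in $\mathcal B$.*

Condition (v) implies that $\sum_F|B_F^*|$ is bounded. By the last sentence of Theorem 3.3, this consequence of (v) does not by itself guarantee any polynomial rate.

## 4 Proofs of Theoretical Results

### 4.1 From prior mass to posterior convergence

**Lemma 4.1** *Let $B^*\in\mathcal B$, let $\Pi$ be a prior on $\mathcal M$, and put $m(\rho)=\Pi(\|B-B^*\|\le\rho)$.*

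*(a) $\mathcal D_H(B,B^*)\ge c\min(1,\|B-B^*\|)$.*

*(b) If $n\rho_n^2\to\infty$, $m(\rho_n)>0$ and $\Pi(\mathcal A_n)\le e^{-2n\rho_n^2}m(\rho_n)$, then $E_{B^*}\Pi(\mathcal A_n\mid\text{data})\to0$.*

*(c) Suppose $\epsilon_n\to0$, $n\epsilon_n^2\ge Rp\log n$, and $m(\epsilon_n)\ge e^{-Cn\epsilon_n^2}$ for all $B^*\in\mathcal B$. Then the posterior converges at rate $\epsilon_n$ over $\mathcal B$.*

**Proof** Put $\Delta=B-B^*$. Given $x$, the Hellinger affinity in cell $F$ is at most $\exp\{-c\min(1,x^2\Delta_F^2)\}$, because $|xB_F^*|\le1$. The product over cells is at most $\exp\{-cx^2\min(1,\|\Delta\|^2)\}$, which gives (a).

In all three models the log likelihood of a cell has second derivative in $[-1,0]$, and its score has mean zero and variance at most one. Hence $\mathcal D_H(B,B')\le\|B-B'\|$ for all $B,B'$. Also, the log likelihood ratio of the sample is at least $\langle Z,\Delta\rangle-n\|\Delta\|^2/2$, where $Z$ is centered with covariance at most $nI$. Apply Jensen's inequality to the prior restricted to the ball of radius $\rho$, and then Chebyshev's inequality. The integrated likelihood ratio is at least

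$$m(\rho)e^{-n\rho^2}\quad\text{with probability at least }1-4/(n\rho^2).\tag{2}$$

Its integral over $\mathcal A_n$ has expectation $\Pi(\mathcal A_n)$, so (b) follows.

For (c) we use Theorem 2.6 and Lemma 2.15 of Zhang and Kileel (2023). Within a centered ball of radius $t$, the image of a degree $D$ polynomial map $\mathbb R^a\to\mathbb R^q$ has log covering number at most

$$a\log(2taq^{3/2}/\epsilon)+\log\{2(4D)^{a+1}\}$$

at any scale $\epsilon$ up to its diameter. Thus $\mathcal M\cap\{\|B\|_\infty\le2\}$ has an $n^{-1}$-net of log size at most $CRp\log n$. Standard Hellinger tests (Ghosal *et al.*, 2000, Section 7) then separate $B^*$ from the members of this set at distance more than $C'\epsilon_n$. Both error probabilities are at most $\exp(CRp\log n-cC'^2n\epsilon_n^2)$.

If $\|B\|_\infty>2$, then $|\Delta_F|\ge1$ for some $F$. The statistic

$$n^{-1}\sum_ix_i\{y_{i,F}-E_{B^*}(y_{i,F}\mid x_i)\}$$

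is stochastically increasing in $B_F$. At $\Delta_F=0,1,-1$ it has sub-Gaussian summands, and its mean is respectively zero, at least $c$, and at most $-c$. Thresholding these statistics gives a test with errors at most $2p^De^{-cn}$. Combining the two tests with (2), for $\rho=\epsilon_n$ and $C'$ large, proves (c). ∎

**Lemma 4.2** *Let $\Lambda\ge n$, $\|V\|\le\Lambda$, and $\mathcal A=\{\|B-B(V)\|\le1/n\}$. Then*

$$\Pi_G(\mathcal A)\ge e^{-\|V\|^2-CRp\log\Lambda},\qquad \Pi_W(\mathcal A)\ge e^{-CRp\log\Lambda}.$$

*Moreover, $\Pi_G(\|U\|^2\ge t)\le2^{Rp/2}e^{-t/4}$.*

**Proof** All nodes are active with probability $1/(p+1)$. Under $\Pi_W$, all $\lambda_r$ equal one with probability at least $e^{-CR\log(2R)}$. On these events $\mathcal A$ contains the cube $\|U-V\|_\infty\le\Lambda^{-C}$.

On this cube the Gaussian density is at least $e^{-\|V\|^2-CRp}$. The density under $\Pi_W$ is

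$$\frac{\Gamma_R((\nu+p)/2)}{\pi^{Rp/2}\Gamma_R(\nu/2)}\det(I+U^TU)^{-(\nu+p)/2}\ge e^{-CRp\log\Lambda},$$

since the ratio of multivariate gamma functions is at least one. Multiplying by the volume of the cube gives both lower bounds. The last claim is Markov's inequality for $e^{\|U\|^2/4}$. ∎

### 4.2 The size of the latent vectors

**Lemma 4.3** *Let $D=2$, $0<\epsilon\le1$ and $p\ge\max(8R,128)$.*

*(a) For each $B\in\mathcal B$ there is $V$ with $\|B(V)-B\|\le\epsilon$ and $\|V\|^2\le CR^2p/\epsilon$.*

*(b) Let $B^\circ$ be the adjacency matrix of the complete bipartite graph between the first $R$ nodes and the rest. Then $B^\circ$ lies in the closure of $\mathcal B$, and $\|B(V)-B^\circ\|\le\epsilon$ implies $\|V\|^2\ge R^2p/(64\epsilon)$.*

**Proof** (a) Let $B=B(U)$ and $G=UU^T$. At most $R$ diagonal entries of $G$ exceed $R$. Otherwise a principal submatrix of size $R+1$ would be strictly diagonally dominant, hence invertible.

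Put $t=R+Rp/\epsilon$ and list first the nodes with $G_{kk}>t$, if there are any. In block form,

$$G=\begin{pmatrix}A&E^T\\E&S+EA^{-1}E^T\end{pmatrix},\qquad S\succeq0.$$

Let $A'$ be $A$ with its diagonal entries lowered to $t$, so that $A\succeq A'\succeq(t-R)I$. Replacing $A$ by $A'$ in both places gives a positive semidefinite matrix $VV^T$ of the same rank. The lower block increases by a positive semidefinite matrix of trace at most $\|E\|^2/(t-R)\le\epsilon$, and no other off-diagonal entry changes. Finally, $\|V\|^2\le Rt+pR+\epsilon$.

(b) Give node $h\le R$ the $h$th unit vector multiplied by $t$, and give every other node the vector $(1,\dots,1)/t$. The resulting coefficients tend to $B^\circ$ as $t\to\infty$.

Now let $V$, with rows $v_k$, satisfy the hypothesis. The Gram matrix of the last $p-R$ rows has rank at most $R$ and lies within $\sqrt2\epsilon$ of its diagonal. By the Eckart–Young theorem, the set $J$ indexing its $p-2R$ smallest diagonal entries satisfies $\sum_{j\in J}\|v_j\|^4\le2\epsilon^2$. The Gram matrix on $J$ therefore has norm at most $2\epsilon$.

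Set $y=\sum_{j\in J}v_j$ and $s=\sum_{h\le R}v_h$. Then

$$\|y\|^2\le2p\epsilon,\qquad \langle s,y\rangle\ge R|J|-\epsilon\sqrt{R|J|}\ge Rp/4.$$

Hence $R^2p/(32\epsilon)\le\|s\|^2\le\|V\|^2+2R\epsilon$, which gives the claim. ∎

**Lemma 4.4** *For each $B\in\mathcal B$ there is $V$ with $\|B(V)-B\|\le1/n$ and $\|V\|\le\exp(e^{CR^2}\log n)$.*

**Proof** Let $B=B(U)$. Choose disjoint sets $J_1,\dots,J_D$ of $R$ nodes in turn. Each $J_d$ contains a basis of maximal volume for the span of the rows not yet chosen. By Cramer's rule, every row outside $J_1\cup\dots\cup J_d$ is a combination of the rows in $J_d$ with coefficients in $[-1,1]$.

Write $J=\bigcup_dJ_d$, and let $U_d$ consist of the rows in $J_d$. Then $U_D=A_dU_d$ for each $d$, and row $k\notin J$ equals $a_k^TU_D$. All entries of $A_d$ and $a_k$ lie in $[-1,1]$.

Given a cell $F$, assign to its nodes outside $J$ distinct indices $d$ with $J_d\cap F=\emptyset$. Substitute $a_k^TA_dU_d$ for the corresponding rows and expand. This expresses $B_F$ as a polynomial in the $a_k$, the $A_d$ and the cells of $B$ inside $J$. On arguments in $[-2,2]$ it is $(2R)^C$-Lipschitz in the maximum norm. The same formula holds for any $V$ with $V_D=A_d'V_d$ whose rows outside $J$ are $a_k^TV_D$.

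It therefore suffices to find matrices $V_d,A_d'$ with $V_D=A_d'V_d$ such that each entry of $A_d'$, and each cell inside $J$, lies in the same interval $[i,i+1]/n^{D+2}$, $i\in\mathbb Z$, as before. This system has at most $2DR^2$ unknowns, and the original matrices solve it.

A feasible system of $s$ polynomial equations and inequalities in $a$ real unknowns, of degree at most $D$ and with integer coefficients bounded by $2^\tau$, has a solution of norm at most $\exp\{(\tau+\log s)D^{Ca}\}$ (Basu and Roy, 2010). Here $\tau+\log s\le C\log n$, and the lemma follows. ∎

The remaining examples are built in order $d=3$ or $4$. A *signed sum* is a tensor of order $d$ of the form

$$T_F=\sum_{r=1}^RS_r(F),\qquad S_r(F)=\gamma_rw_r^F,\quad\gamma_r\in\mathbb R.$$

Let $T^\circ$ be a limit of signed sums with $\|T^\circ\|_\infty\le1$. Its *lift* $B^\circ$ to order $D\ge d$ uses a set $X$ of $D-d$ further nodes. It has $B^\circ_{F\cup X}=T^\circ_F$ and vanishes elsewhere. On the cells $F\cup X$, every tensor (1) is a signed sum with the same summands.

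The lift lies in the closure of $\mathcal M$. For $D>d$, replace $w_r$ by $w_r/s$, give the nodes of $X$ entries of equal magnitude with product $\gamma_rs^d$, and let $s\to\infty$. For $D=d=3$, absorb $\gamma_r$ by taking a cube root. The case $D=d=4$ is checked for our example in Lemma 4.6. Since $\mathcal M$ is a cone, $B^\circ$ then lies in the closure of $\mathcal B$.

For order three we use the tensor of truncated polynomial multiplication, whose approximation by interpolation is classical (Bürgisser *et al.*, 1997). Take $3R$ groups of $N$ nodes, with three groups for each label $0,\dots,R-1$. Let $T^\circ_F=1$ if the labels in $F$ sum to $R-1$, and let $T_F^\circ=0$ otherwise.

**Lemma 4.5** *Fix $R\ge2$ and let $N$ be large. This $T^\circ$ is a limit of signed sums. Every signed sum with $\|T-T^\circ\|\le1/2$ has $\max_{r,F}|S_r(F)|\ge cN^{3(R-1)/4}$, where $c$ depends on $R$.*

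**Proof** For distinct $s_1,\dots,s_R$, put $\gamma_r=\prod_{l\ne r}(s_r-s_l)^{-1}$ and let $w_r$ equal $s_r^i$ on label $i$. The divided difference $\sum_r\gamma_rs_r^m$ is $0$ for $m<R-1$ and $1$ for $m=R-1$. For larger $m$ it tends to $0$ with the $s_r$. This proves the first claim.

For the second, average $T$ over one group per mode, using the first, second and third groups of each label for the three modes. This gives $R\times R$ slices

$$T_l=A\,\mathrm{diag}(c_{l1},\dots,c_{lR})\,E^T,$$

each within $N^{-3/2}$ of the indicator matrix of $i+j+l=R-1$. So $T_0$ is invertible, and $Z=T_1T_0^{-1}$ lies within $O(N^{-3/2})$ of the nilpotent shift matrix.

The eigenvalues $z_r=c_{1r}/c_{0r}$ of $Z$ are real, and $\sum_rz_r^2=\mathrm{tr}\,Z^2=O(N^{-3/2})$. The $(0,0)$ entry of $Z^{R-1}T_0$ tends to one and equals $\sum_rz_r^{R-1}A_{0r}E_{0r}c_{0r}$. Hence $|A_{0r}E_{0r}c_{0r}|\ge cN^{3(R-1)/4}$ for some $r$. This product is an average of values $S_r(F)$. ∎

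### 4.3 An example of order four

Let $\ell\ge3$ and $R=6\ell-2$. The constants in this subsection are absolute. We take $N=R^{C_0}$ for a sufficiently large integer $C_0$ and put $\eta=N^{-1/3}$. Each quantity $R^C\eta$ below is then as small as needed.

**Nodes.** The *core nodes* are the integers $0,\dots,\ell+3$ and symbols $e_t,e_t'$ for $1\le t<\ell$. Two distinct integers are *adjacent* if they differ by at most $4$. The nodes $e_t,e_t'$ are adjacent only to $t,t+1,t+2,t+3$. Every core node has at most $16$ neighbors.

Split the integers into two *sides* by parity, and put $e_t,e_t'$ on the side of $t-1$. Define

$$P_t=\{t,t+2\},\qquad W_t=\{t-1,e_t,e_t'\},\qquad W^\dagger=\{\ell-1,\ell+1,\ell+3\}.$$

The nodes of $W_t$ are pairwise nonadjacent, and each is adjacent to all of $P_t\cup P_{t+1}$.

**Terms.** There are $R$ *terms*. Term $r$ has a pair $H_r$ of *hubs* and a set $L_r$ of *leaves*.

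| Terms | Number | Hubs $H_r$ | Leaves $L_r$ |
|---|---|---|---|
| Stage $t$, for $1\le t<\ell$ | 6 | $\{b,m\}$ with $b\in P_{t+1}$, $m\in W_t$ | $P_t$ |
| Stage $\ell$ | 3 | any pair in $W^\dagger$ | $P_\ell$ |
| Final term | 1 | $P_\ell$ | $W^\dagger$ |

For $1\le t<\ell$, let $g_t$ be the term with hubs $P_t$. It belongs to stage $t+1$ and has leaves $P_{t+1}$.

Put $K_r=H_r\cup L_r$. Each $K_r$ is a clique, with hubs on one side and leaves on the other. The pairs $H_r$ are distinct, and so are the sets $K_r$. The *triples of $r$* are the sets $H_r+b$ with $b\in L_r$. The two nodes on a common side determine the term, so no triple belongs to two terms. For the same reason,

$$H_r+c\ \text{ is a triple of no term if }c\notin K_r.\tag{3}$$

**The tensor.** Assign the reciprocals of the first $2R+1$ primes as distinct weights $\omega_{r,b}$, $b\in L_r$. They lie in $[R^{-C},1]$. Give each term its own set $A_r$ of $N$ additional nodes. Define

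$$T^\circ_F=\begin{cases}\omega_{r,b},&F=H_r+b+a,\ \ b\in L_r,\ a\in A_r,\\ 1,&F=P_t+m+m',\ \ m\ne m'\in W_t,\ 1\le t<\ell,\\ 0,&\text{otherwise.}\end{cases}$$

The cells of the first kind will identify the summands. Those of the second kind will force each stage to square the size of the previous one.

**Lemma 4.6** *$T^\circ$ is a limit of signed sums with all $\gamma_r=1$.*

**Proof** Let $\sigma_r=-1$ for the final term and $\sigma_r=1$ otherwise. Let $w_r$ equal $s$ and $\sigma_rs$ at the two hubs, and $v_r/s$ elsewhere. As $s\to\infty$, summand $r$ tends to $\sigma_rv_{r,a}v_{r,b}$ on the cells $H_r+a+b$ and to zero on all others.

For numbers $\rho_r>0$, let $v_r$ equal $\rho_r\omega_{r,b}$ at each leaf $b$ and $\sigma_r/\rho_r$ on $A_r$. If $r=g_t$, let it also equal $-1$ on $W_t$. Its other entries are zero. The products of a leaf with $A_r$, and of two nodes of $W_t$, give exactly $T^\circ$.

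Each nonfinal term $r$ contributes $\rho_r^2\prod_{b\in L_r}\omega_{r,b}$ to the cell $K_r$. Fix the scale $\rho$ of the final term, and choose the other scales in decreasing order of stage.

- In stage $\ell$, choose $\rho_r$ to cancel the negative contribution of the final term at $K_r$.
- In stage $t<\ell$, with $H_r=\{b,m\}$, choose $\rho_r$ to cancel the contribution $-\rho_{g_t}\omega_{g_t,b}$ of $g_t$ at $K_r=P_t+b+m$.

All products of two leaves, or of a leaf with $W_t$, now cancel in pairs. The remaining products are $O(1/\min_r\rho_r)$, and every $\rho_r$ tends to infinity with $\rho$. ∎

For the rest of this subsection, $T$ is any signed sum with $\|T-T^\circ\|\le1/2$.

**Lemma 4.7** *The summands can be labeled by the terms so that, for some $\kappa_r\ne0$,*

$$\left|\frac{w_r^{H_r+b}}{\kappa_r\omega_{r,b}}-1\right|\le\eta,\qquad |w_r^J|\le\eta|w_r^{H_r+b}|\tag{4}$$

*for every $b\in L_r$ and every set $J$ of three core nodes that is not a triple of $r$. Consequently, for $h\in H_r$, $b\in L_r$ and core nodes $c\notin K_r$,*

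$$|w_{r,c}|\le\eta|w_{r,b}|,\qquad|w_{r,b}|\le\eta|w_{r,h}|.\tag{5}$$

**Proof** Consider vectors $q$ indexed by the 3-subsets of the core, and write $q(w)=(w^J)_J$. Let $Q_r$ equal $\omega_{r,b}$ at $H_r+b$, $b\in L_r$, and zero elsewhere.

*Step 1.* For $r\ne s$ we find a quadratic form $\psi_{rs}$, with absolute coefficient sum at most $R^C$, such that

$$\psi_{rs}(q(w))=0\ \text{ for all }w,\qquad \psi_{rs}\Big(\sum_a\mu_aQ_a\Big)=\mu_r\mu_s.$$

Suppose first that $H_s\not\subset L_r$. We can choose $x\in H_s\setminus K_r$, $b\in L_r\setminus H_s$ and $b'\in L_s\setminus\{b\}$. The form

$$q_{H_r+b}\,q_{H_s+b'}-q_{H_r+x}\,q_{H_s-x+b+b'}$$

vanishes at every $q(w)$. By (3), its value at $\sum_a\mu_aQ_a$ is $\omega_{r,b}\omega_{s,b'}\mu_r\mu_s$, so a multiple of it serves. The case $H_r\not\subset L_s$ is symmetric.

Otherwise $H_s\subset L_r$ and $H_r\subset L_s$. Since $K_r\ne K_s$, one of the two terms, say $r$, is final, and $s$ is in stage $\ell$. Write $W^\dagger=\{y,y',y''\}$ with $H_s=\{y,y'\}$, and let $s'$ have hubs $\{y,y''\}$. For each $x\in P_\ell$, the form

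$$q_{P_\ell+y''}\,q_{\{y,y',x\}}-q_{P_\ell+y'}\,q_{\{y,y'',x\}}$$

vanishes at every $q(w)$. At $\sum_a\mu_aQ_a$ it equals

$$\omega_{r,y''}\omega_{s,x}\,\mu_r\mu_s-\omega_{r,y'}\omega_{s',x}\,\mu_r\mu_{s'}.$$

The primes are distinct, so these two expressions have a determinant of absolute value at least $R^{-C}$. A combination of the two forms gives $\psi_{rs}$.

*Step 2.* Let $\tilde Q_r(J)$ be the average of $T_{J+a}$ over $a\in A_r$. Then $\|\tilde Q_r-Q_r\|_\infty\le N^{-1/2}$. The $Q_r$ have disjoint supports, so the $\tilde Q_r$ are linearly independent. They lie in the span of $q(w_1),\dots,q(w_R)$, which must therefore be a basis of the same space.

Write each basis vector as $\kappa\sum_a\mu_a\tilde Q_a$, with $\|\mu\|_\infty=1$ and $\mu_r=1$ for some $r$. Applying $\psi_{rs}$ gives

$$\mu_s=\phi_{rs}(\mu)\qquad(s\ne r),$$

where the quadratic form $\phi_{rs}(\mu)=\mu_r\mu_s-\psi_{rs}(\sum_a\mu_a\tilde Q_a)$ has absolute coefficient sum at most $R^CN^{-1/2}$.

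Two solutions with the same $r$ satisfy $\|\mu-\mu'\|_\infty\le2R^CN^{-1/2}\|\mu-\mu'\|_\infty$, so they coincide. By linear independence, each $r$ therefore occurs for exactly one summand. For that summand, $\|q(w_r)/\kappa_r-Q_r\|_\infty\le R^CN^{-1/2}$, which gives (4).

For (5), compare $H_r+c$ with $H_r+b$. Then compare $H_r-h+b+b'$ with $H_r+b'$, where $b'\ne b$ is another leaf. ∎

Call a cell of core nodes *open* if it is not a clique. Call a core node *foreign* to $r$ if it lies outside $K_r$ and is not adjacent to some node of $K_r$. For $c$ foreign to $r$, put $z_{r,c}=\gamma_r\kappa_rw_{r,c}$. The next lemma shows that no large cancellation takes place on open cells.

**Lemma 4.8** *All $|z_{r,c}|$ are at most $R^C$. For $1\le t<\ell$ and $m\ne m'\in W_t$,*

$$1/4\le|S_{g_t}(P_t+m+m')|\le2.\tag{6}$$

**Proof** Let $\beta$ be the maximum of $|S_r(F)|$ over all terms and all open cells. An open cell is *linear* for $r$ if it contains a triple of $r$; its fourth node is then foreign to $r$. It is *quadratic* for $r$ if it equals $H_r+c+c'$, where $c,c'\notin K_r$ and neither is foreign to $r$.

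*Step 1.* If an open cell $F$ is neither linear nor quadratic for $r$, then

$$|S_r(F)|\le\eta\beta.\tag{7}$$

Suppose $F$ contains a foreign node $c$. Choose a triple $I$ of $r$ with $I+c$ open. By (4), $|S_r(F)|\le\eta|S_r(I+c)|$.

If $F$ has no foreign node, then any nonadjacent pair $c,c'\in F$ lies outside $K_r$. Since $F\ne H_r+c+c'$, (5) gives $|S_r(F)|\le\eta|S_r(H_r+c+c')|$. This proves (7).

*Step 2.* Let $F=H_r+c+c'$ be quadratic for $r$. Its only nonadjacent pair is $\{c,c'\}$, so it is quadratic for no other term. By (3) it is linear for none. Hence

$$|S_r(F)-T_F|\le R\eta\beta.\tag{8}$$

*Step 3.* By (4) and (7), each cell $F$ that is linear for some term gives a relation

$$\Big|\sum_{(r,b,c):\ b\in L_r,\ H_r+b+c=F}\omega_{r,b}z_{r,c}\Big|\le\delta,\qquad\delta=2+CR\eta\beta.\tag{9}$$

We show that these relations force $|z_{r,c}|\le R^C\delta$. Call an unknown *settled* if it occurs alone in some relation. The bound is immediate for settled unknowns.

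If $c$ is nonadjacent to a leaf $b$, then by (3) the cell $H_r+b+c$ contains no other triple of a term, so $z_{r,c}$ is settled. The same holds, with any leaf, if $c$ is nonadjacent to both hubs.

Thus, for an unsettled $z_{r,c}$, the node $c$ is nonadjacent to exactly one node of $K_r$, and that node is a hub $h$. The unknown occurs in one relation for each leaf of $r$. Each of these cells has $\{h,c\}$ as its only nonadjacent pair. Its relation therefore has exactly one other unknown, of the form $z_{s,h}$ with $c\in K_s$. If $z_{s,h}$ is also unsettled, then $c$ is a hub of $s$.

Starting from $z_{r,c}$, walk from unknown to unknown through the relations, never leaving by the relation just used. The unsettled unknowns on this walk all correspond to the same pair $\{h,c\}$. Distinct ones belong to distinct terms having $h$ or $c$ as a hub, and there are at most $32$ such terms. Within $32$ steps the walk reaches a settled unknown or closes a cycle.

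In the second case, eliminating around the cycle gives, for an unknown $z$ on it,

$$\Big|1\pm\prod_i\frac{\omega_{r_i,b_i}}{\omega_{r_i,b_i'}}\Big|\,|z|\le R^C\delta,$$

where the $r_i$ are distinct and $b_i\ne b_i'$. By unique factorization, the product is a ratio of two different integers, each at most $R^C$. So $|z|\le R^C\delta$. In either case, substituting back along the walk gives $|z_{r,c}|\le R^C\delta$.

*Step 4.* Steps 1–3 give $\beta\le R^C(1+\eta\beta)$. Hence $\beta\le R^C$, and so $|z_{r,c}|\le R^C$. The cell in (6) is quadratic for $g_t$, and $T_F\in[1/2,3/2]$ there. Thus (6) follows from (8). ∎

**Lemma 4.9** *Some summand and some cell satisfy $|S_r(F)|\ge N^{2^{\ell-3}}$.*

**Proof** Let $\Lambda_t$ be the maximum of $|S_r(K_r)|$ over the terms in stages $1,\dots,t$. Fix $t<\ell$, and suppose this maximum is attained by $r$ in stage $t'\le t$. The cell $F=K_r$ contains a node $m\in W_{t'}$. We bound the other summands at $F$.

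If $s\ne r$ is in a stage at most $t$, then $F\ne K_s$. By (5), $|S_s(F)|\le\eta\Lambda_t$.

Every remaining term $s$ contains an integer at least $t'+4$, or a symbol $e_j$ or $e_j'$ with $j>t'$. The only exception is $s=g_t$ when $t'=t$. Apart from that exception, $m$ is foreign to $s$, and $|S_s(F)|\le2|z_{s,m}|\le R^C$.

Since $|T_F|\le3/2$, it follows that

$$\Lambda_t/2\le R^C+\max_{b\in P_{t+1},\,m\in W_t}|S_{g_t}(P_t+b+m)|.\tag{10}$$

Write $w=w_{g_t}$, $\alpha=\gamma_{g_t}w^{P_t}$ and $W_t=\{m,m',m''\}$. By (6),

$$|\alpha w_m^2|=\frac{|\alpha w_mw_{m'}|\,|\alpha w_mw_{m''}|}{|\alpha w_{m'}w_{m''}|}\le16.$$

By (4), the two leaf entries of $w$ agree within a factor $R^C$. Therefore

$$|S_{g_t}(P_t+b+m)|^2=|\alpha w_m^2|\,|\alpha w_b^2|\le R^C|S_{g_t}(K_{g_t})|\le R^C\Lambda_{t+1}.$$

Together with (10), this gives an absolute constant $C_1$ such that

$$\Lambda_{t+1}\ge R^{-C_1}\Lambda_t^2\qquad\text{whenever }\Lambda_t\ge R^{C_1}.$$

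Applying (5) and (6) to $g_1$ gives $\Lambda_2\ge\eta^{-2}/4\ge R^{C_1}N^{1/2}$. By induction, $\Lambda_\ell\ge R^{C_1}N^{2^{\ell-3}}$. ∎

### 4.4 Proofs of the theorems

**Proof of Theorem 3.1** (a) Here $n\epsilon_n^2=R^2p/\epsilon_n$, which is of larger order than $Rp\log n$. Lemmas 4.3(a) and 4.2 give $m(\epsilon_n)\ge e^{-Cn\epsilon_n^2}$ for all $B^*\in\mathcal B$. Lemma 4.1(c) then gives the rate.

For the lower bound, take $B^*\in\mathcal B$ within $1/n$ of the bipartite graph in Lemma 4.3(b). For fixed $a>0$, the event $\|B-B^*\|\le a\epsilon_n$ implies $\|U\|^2\ge n\epsilon_n^2/(128a)$. Its prior probability is at most $2^{Rp/2}\exp\{-n\epsilon_n^2/(512a)\}$. For small $a$, Lemma 4.1(b) applies with $\rho_n=\epsilon_n$. Lemma 4.1(a) transfers the conclusion to $\mathcal D_H$.

(b) Use Lemma 4.5 with $N=\lfloor(p-D)/(3R)\rfloor$, and take $B^*\in\mathcal B$ within $1/4$ of the lift. The event $\|B-B^*\|\le1/4$ implies $\|U\|^D\ge cp^{3(R-1)/4}$. Its prior probability is at most $\exp\{-cp^{3(R-1)/(2D)}\}$.

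For $\rho_n=p^{3/2}$ the ball about $B^*$ contains zero, so $m(\rho_n)\ge1/(p+1)$. The assumption $R\ge3D/\theta$ gives $3(R-1)/(2D)>3+1/\theta$. Parts (b) and (a) of Lemma 4.1 complete the proof. ∎

**Proof of Theorem 3.2** The net has log size at most $CRp\log n$, by the covering bound in the proof of Lemma 4.1. So (a) follows from Lemma 4.1(c).

For (b), apply Lemma 4.2 to the matrix $V$ from Lemma 4.3(a) with $\epsilon=1/n$ when $D=2$, and from Lemma 4.4 otherwise. This bounds $-\log m(2/n)$ by $CRp\log n$ and $e^{CR^2}p\log n$, respectively. Now apply Lemma 4.1(c). ∎

**Proof of Theorem 3.3** Write $R=6\ell-2$, so that $2^{\ell-3}\ge n^4$. Take $B^*\in\mathcal B$ within $1/4$ of the lift of the tensor in Section 4.3, supported on the same nodes. There are at most $R^C\le p$ of them, and $\|B^*\|\le n$.

Let $\mathcal A_n=\{\|B-B^*\|\le1/4\}$ and $\Lambda=N^{n^4}$. By Lemma 4.9, on $\mathcal A_n$ there is a cell $F$ with $|B_F|\le2$ at which some summand $r$ of (1) has absolute value at least $\Lambda$.

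Fix $r$ and $F$, and condition as in (A). Then $B_F=\alpha\tau_r^D+\alpha'$ for constants $\alpha,\alpha'$. The inequalities

$$|\alpha\tau_r^D|\ge\Lambda,\qquad|\alpha\tau_r^D+\alpha'|\le2$$

confine $\log\tau_r$ to an interval of length at most $4/\Lambda$. A union bound gives

$$\Pi(\mathcal A_n)\le4Rp^De^nN^{-n^4}\le e^{-8n^3-n}.$$

By (B), $m(2n)\ge e^{-n}$. Lemma 4.1(b) with $\rho_n=2n$, followed by Lemma 4.1(a), proves the first claim.

For the second, let $a=\sum_F|B_F^*|$, which lies in $[1,R^C]$. If $\|B-B^*/a\|\le1/(4a)$, then Lemma 4.9 applies to $aB$. The bound on the interval for $\log\tau_r$ is unchanged. The same argument gives avoidance of $B^*/a$ at distance $c/a$. ∎

## 5 Conclusion and Future Work

Condition (v) of Guha and Guhaniyogi (2021) cannot in general be replaced by a bound on the coefficients. For networks the price under the Gaussian slab is exactly a cube root rate, and the inverse-Wishart layer removes it. For order at least four, that layer preserves the polynomial rate when $R=o(\sqrt{\log n})$. At suitable ranks of order $\log n$, no prior satisfying (A) and (B) is uniformly consistent, although a discrete prior attains the original rate.

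These are worst-case statements along sequences of true coefficients, and they do not contradict consistency at a fixed tensor. Three questions remain open:

- The critical rank for $\Pi_W$ is located only between $\sqrt{\log n}$ and $\log n$.
- For order three, we have proved inconsistency only under the Gaussian slab.
- Like the original theorem, our results use the same $R$ for the truth and the fit. The identification in Lemma 4.7 relies on this, and it would be useful to know how many spare components restore the rate for all bounded coefficients.
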